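# ARROW-TYPE IMPOSSIBILITY THEOREMS FOR MERGING FINITE FAMILIES OF PSEUDOMONOTONE EQUILIBRIUM PROBLEMS IN DIMENSION AT LEAST THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether finitely many pseudomonotone equilibrium problems with a common solution can be merged into one pseudomonotone problem whose solutions are exactly the common ones. The merged bifunction must be upper semicontinuous in its first variable and convex and subdifferentiable in its second. For a feasible set with nonempty interior in a Hilbert space of dimension at least three, we prove that no deterministic rule produces diagonal subgradients of such a bifunction from a bounded number of evaluations of the family. This holds even for two smooth 1-Lipschitz operators, adaptive evaluation points and access to all derivatives. In the same setting, every pointwise rule that preserves pseudomonotonicity and satisfies two weak conditions on zeros is dictatorial. We also give two Lipschitz problems in $\mathbb R^3$ for which no merged problem obeys the Pareto principle. In separable spaces, an explicit algorithm merges every family of continuous pseudomonotone operators with a common solution, using a finite but unbounded number of evaluations.

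**Keywords.** Equilibrium problem, Pseudomonotone operator, Common solution, Arrow's theorem, Demicontractive operator.

**2020 Mathematics Subject Classification.** 47H05, 65K15, 90C33, 91B14

## 1. Introduction

Let $Q$ be a closed convex subset of a real Hilbert space $H$. The equilibrium problem [1] for $h:Q\times Q\to\mathbb R$ has the solution set
$$EP(h,Q)=\{x\in Q: h(x,y)\ge 0\text{ for all }y\in Q\}.$$
For a finite family $h_1,\dots,h_N$, one seeks a point of
$$\Gamma=\bigcap_{j=1}^N EP(h_j,Q),\tag{1.1}$$
which is assumed nonempty. Hieu [2], Jolaoso et al. [3] and Chugh et al. [4] designed methods for (1.1) with pseudomonotone bifunctions. One aim of [4] is to solve only one strongly convex problem per iteration. The method nevertheless solves one for each member, and then adds the $N$ linearizations with positive weights.

This raises a prior question. *Can the family be replaced by a single pseudomonotone problem, at a bounded cost per evaluation?* If so, methods for one problem could be applied directly to families.

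Neighbouring classes admit such reductions. Convex minimization problems are merged by addition, monotone problems by averaging resolvents [5], and demicontractive fixed point problems by averaging the mappings. Weighted sums of monotone bifunctions were proposed in [6]. Ha et al. [7] showed that these can have extra solutions, and that a paramonotonicity condition excludes them. Failure of the sum, however, says nothing about normalized sums, adaptive weights, or rules that use line searches and derivatives.

In this paper we show that no such rule works for pseudomonotone problems. We call a pseudomonotone bifunction with solution set $\Gamma$ and the regularity of Assumption 1 below a *merger*. Let $\operatorname{int}Q\ne\emptyset$ and $N\ge2$. Our results are the following.

1. If $\dim H\ge3$, a pointwise rule that preserves pseudomonotonicity, vanishes at common solutions and does not vanish where no member vanishes follows one fixed member (Theorem 3.3).
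2. If $\dim H\ge 3$, no deterministic rule computes subgradients of mergers with boundedly many evaluations, even for smooth 1-Lipschitz rescaled convex gradients (Theorem 3.4). This is the main result.
3. Two explicit Lipschitz problems on a cube in $\mathbb R^3$ have no Paretian merger, however much information is used (Theorem 3.5).
4. If $H$ is separable, finitely many evaluations per point suffice for continuous operators (Theorem 3.7). Thus "boundedly many" in the main result cannot be replaced by "finitely many".

The closest earlier work known to us is in social choice. Arrow's theorem [8] was extended to convex preferences by Kalai et al. [9], and to rules that use local information about indifference surfaces by Inada [10] and Fleurbaey et al. [11]. These results require a transitive collective preference. Brandl and Brandt [12] replace transitivity by convexity and study anonymous rules under Arrow's independence axiom. Pseudomonotonicity does not imply transitivity. Moreover, Theorem 3.4 assumes neither independence nor the Pareto principle, since the rule may inspect the family at any points it chooses.

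## 2. Preliminaries

Throughout, $Q$ is closed and convex with nonempty interior, and $N\ge2$. A bifunction $h$ is *pseudomonotone* if $h(x,y)\ge0$ implies $h(y,x)\le0$. An operator $F$ is pseudomonotone if $\langle F(x),y-x\rangle$ is. A *family* is an $N$-tuple of continuous pseudomonotone operators $F_j$ for which the bifunctions $h_j(x,y)=\langle F_j(x),y-x\rangle$ have $\Gamma\neq\emptyset$. Restricting the inputs to this form only strengthens the negative results.

**Assumption 1.** *The bifunction $h:Q\times Q\to\mathbb R$ satisfies:*

1. *$h$ is pseudomonotone and $h(x,x)=0$ for all $x$;*
2. *$h(\cdot,y)$ is upper semicontinuous for every $y$;*
3. *for every $x$, the function $h(x,\cdot)$ is convex and the following set is nonempty:*
$$\partial h(x,x)=\{g\in H:\langle g,y-x\rangle\le h(x,y)\text{ for all }y\in Q\}.$$

**Definition 2.1.** A *merger* of a family is a bifunction $h$ that satisfies Assumption 1 and $EP(h,Q)=\Gamma$. It is *Paretian* if $\max_jh_j(x,y)\le0$ implies $h(x,y)\le0$.

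**Definition 2.2.** The class $\mathcal G$ consists of the operators $\lambda\nabla f$, where $f,\lambda$ are $C^\infty$ on $H$, $f$ is convex and $\lambda>0$. The class $\mathcal G_1$ consists of its 1-Lipschitz members.

These operators are pseudomonotone, and their solutions are the minimizers of $f$ on $Q$. Hence, for a family in $\mathcal G$,
$$\langle F_j(x),z-x\rangle<0\quad\text{if }x\in\operatorname{int}Q,\ F_j(x)\ne0,\ z\in\Gamma.\tag{2.1}$$

**Definition 2.3.** A *rule* is a deterministic procedure which, given $x\in Q$, chooses points $q_1,q_2,\dots$ adaptively. At each $q_i$ it receives the germs of $F_1,\dots,F_N$, and so all their derivatives that exist. This counts as one *evaluation*. When it stops, it returns a vector $g(x)$. The rule is *exact* on a class if, for every family in the class, it stops at every $x$ and there is a merger $h$ with $g(x)\in\partial h(x,x)$ for all $x\in Q$.

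No continuity or computability is required of a rule, and it need not compute $h$ itself.

**Lemma 2.4.** *Let $h$ be a merger and $g(x)\in\partial h(x,x)$ for $x\in Q$. Then:*

(i) *$\langle g(x),y-x\rangle>0$ implies $\langle g(y),y-x\rangle>0$.*

(ii) *$\langle g(x),z-x\rangle\le0$ for $z\in\Gamma$, and $g(x)\ne0$ for $x\notin\Gamma$.*

(iii) *If $x_n^\pm\to p\in\operatorname{int}Q$ and $g(x_n^\pm)/\|g(x_n^\pm)\|\to\pm e$, then $p\in\Gamma$.*

*Proof.* For (i), $h(x,y)>0$ forces $h(y,x)<0$. For (ii), $h(z,x)\ge0$ forces $h(x,z)\le0$, and $g(x)=0$ makes $x$ a solution.

For (iii), let $y\in Q$. If $\pm\langle e,y-p\rangle>0$, then $h(x_n^\pm,y)>0$ for large $n$, so $h(p,y)\ge0$. If $\langle e,y-p\rangle=0$, choose $y'\in Q$ off this hyperplane and let $s\downarrow0$ in
$$0\le h(p,(1-s)y+sy')\le(1-s)h(p,y)+sh(p,y').\qquad\square$$

We say that a closed ball $E$ *lies below $y$ for $a$* if $\sup_{z\in E}\langle a,z\rangle<\langle a,y\rangle$. All balls have positive radius.

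**Lemma 2.5.** *Let $a'\ne0$, and suppose that $\langle a,y'-y\rangle<0$ or $\langle a',y'-y\rangle>0$. Let $E$ lie below $y$ and $y'$ for $a'$, and also for $a$ if $a\ne0$. Let $P$ be the projection onto $\operatorname{span}\{a,a'\}$. Then there are $r>0$ and $C^\infty$ functions $\varphi,\theta,\theta'$ of $Px$, with $\varphi$ convex, $\theta,\theta'\ge0$ and $\theta+\theta'>0$, such that for all $m,m'>0$,*
$$(m\theta+m'\theta')\nabla\varphi=\begin{cases}ma&\text{if }\|P(x-y)\|<r,\\ m'a'&\text{if }\|P(x-y')\|<r,\\ 0&\text{if }x\in E.\end{cases}$$

*Proof.* Suppose $a\ne0$. Choose $s,s'>0$ with $\langle s'a'-sa,y'-y\rangle>0$. Let $\ell,\ell'$ be affine functions with gradients $sa,s'a'$ that agree at $(y+y')/2$. Then $\ell(y)>\ell'(y)$ and $\ell'(y')>\ell(y')$. By the hypothesis on $E$, there is $c$ with
$$\sup_E\max\{\ell,\ell'\}<c<\min\{\ell(y),\ell'(y')\}.$$
Let $\varphi$ be a mollification of $\max\{\ell,\ell',c\}$ in the range of $P$, with small radius.

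If $a=0$, put $s=s'=1$ and mollify $\max\{\langle a',\cdot\rangle,c\}$, where $\langle a',y\rangle<c<\langle a',y'\rangle$.

In both cases $Py\neq Py'$. Take $\theta=\chi/s$ and $\theta'=(1-\chi)/s'$, with a cutoff $\chi$ equal to $1$ near $Py$ and $0$ near $Py'$. □

The next lemma inserts a new operator into a ball without changing anything outside it. A *frame* is a pair $(G,D)$, where $D\subset\mathbb R^3$ is a closed ball with centre $c$ and radius $r$, and $G=\lambda\nabla f$ belongs to $\mathcal G_1$ on $\mathbb R^3$. We require that on $D$ we have $f(y)=\|y-c\|^2/2$ and that $\lambda$ is a constant at most $1/22$ there. We write $\frac12D$ for the concentric open ball of radius $r/2$.

**Lemma 2.6.** *Let $(G,D)$ be a frame and $\varphi$ a $C^\infty$ convex function on $\mathbb R^3$. There is $\varepsilon>0$ with the following property. For each positive $C^\infty$ function $\mu$ with $\mu+\|\nabla\mu\|\le\varepsilon$ on $D$, there is $G[\varphi,\mu]\in\mathcal G_1$ equal to $G$ outside $D$ and to $\mu\nabla\varphi$ on $\frac12D$. Its germ at a point depends on $\mu$ only through the germ of $\mu$ there.*

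*Proof.* For large $K$, the function $\psi=K(f-r^2/5)$ satisfies $\psi<\varphi-1$ on $\frac12D$, and $\psi>\varphi+1$ for $2r/3\le\|y-c\|\le r$. Let $M(s,t)$ be a mollification of $\max\{s,t\}$ that equals it when $|s-t|\ge1$. Define $\tilde f=M(\varphi,\psi)$ on $D$ and $\tilde f=\psi$ elsewhere. This function is smooth and locally convex, hence convex.

Take a cutoff $\chi$ equal to $0$ for $\|y-c\|\le3r/4$ and to $1$ for $\|y-c\|\ge7r/8$, with $\|\nabla\chi\|\le10/r$. Put
$$G[\varphi,\mu]=\chi G+(1-\chi)\mu\nabla\tilde f=\big(\chi\lambda/K+(1-\chi)\mu\big)\nabla\tilde f .$$
On $D$, the derivative of $\chi G$ has norm at most $11/22$. The derivative of the other term has norm at most $1/2$ if $\varepsilon$ is small. □

In particular, let $D_1\subset\frac12D$ be a closed ball with centre $c_1$. Taking $\varphi=\|\cdot-c_1\|^2/2$ and a small constant $\mu$ gives a frame $(G_1,D_1)$ with $G_1=G$ outside $D$. We call it a *refinement* of $(G,D)$.

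## 3. Main Results

We begin with the combinatorial source of dictatorship. Tuples $v,v'\in H^N$ are *compatible along $w$* if, for each $i$,
$$\langle v_i,w\rangle<0\quad\text{or}\quad\langle v_i',w\rangle>0.$$
A *triple* is a set of three linearly independent vectors.

**Lemma 3.1.** *Let $T$ be a triple and $u:T^N\to H\setminus\{0\}$. Suppose that $u(a,\dots,a)$ is a positive multiple of $a$ for each $a\in T$, and that*
$$\langle u(v),w\rangle>0>\langle u(v'),w\rangle\tag{3.1}$$
*never holds when $v,v'$ are compatible along $w$. Then there is $j$ such that $u(v)$ is a positive multiple of $v_j$ for all $v$.*

*Proof.* We identify vectors that span the same ray. Fix all coordinates but one, and let $\psi:T\to H$ be the resulting map. We claim that $\psi$ is constant or the identity.

Suppose $\psi(a)$ and $\psi(b)$ are different rays. The open cone $\{w:\langle\psi(a),w\rangle>0>\langle\psi(b),w\rangle\}$ is nonempty. If $w$ lies in it and is orthogonal to no element of $T$, the hypothesis gives $\langle a,w\rangle\ge0\ge\langle b,w\rangle$. By density and Farkas' lemma,
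$$a,\,-b\in\operatorname{cone}\{\psi(a),-\psi(b)\}.\tag{3.2}$$
Thus $\psi(a),\psi(b)$ form a basis of $\operatorname{span}\{a,b\}$.

If $\psi$ is not constant, label $T=\{a,b,c\}$ so that $\psi(a)$ differs from both other rays. Then $\psi(a)\in\mathbb Ra$, while
$$\psi(b)\in\operatorname{span}\{a,b\}\setminus\mathbb Ra,\qquad\psi(c)\in\operatorname{span}\{a,c\}\setminus\mathbb Ra.$$
So all three rays differ, and by symmetry $\psi(d)\in\mathbb Rd$ for every $d\in T$. The signs are positive by (3.2). This proves the claim.

Since $u$ is not constant, it is the identity on some line of the grid $T^N$, say in direction $j$. Let one further coordinate vary. This gives a table $M(a,b)$ with $M(a,b_0)=a$ for some $b_0$. For the two values $a\ne b_0$, the map $M(a,\cdot)$ is not the identity, so it is constant. Hence each $M(\cdot,b)$ takes two different values and is the identity. Changing one coordinate at a time, we reach every line in direction $j$. □

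Rules may depend on $x$ in an arbitrary way, so we need a notion of typical behaviour. A set $Z\subset H\times(0,1)$ is *thick* in a nonempty open set $W$ if its closure contains $W\times\{0\}$. It is *negligible* if it is thick in no such $W$. Finite unions of negligible sets are negligible, and removing a negligible set preserves thickness. A pair $\zeta=(x,m)$ is *$\delta$-close* to $y$ if $\|x-y\|<\delta$ and $m<\delta$.

Let $U\subset H$ be nonempty, open and connected, and let $A\subset H\setminus\{0\}$ contain a triple. A *datum* $(y,v,y',v',E)$ consists of points $y,y'\in U$, tuples $v,v'\in A^N$ compatible along $y'-y$, and a closed ball $E\subset U$ lying below $y$ and $y'$ for all entries of $v$ and $v'$.

**Lemma 3.2.** *Let $Z\subset U\times(0,1)$ be thick in $U$. For $\delta>0$, let $Z_\delta\subset Z$ be such that $Z\setminus Z_\delta$ is negligible. Let $g:Z\times A^N\to H$. Suppose that every datum admits $\delta>0$ such that*
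$$g(\zeta,v)\ne0,\qquad\langle g(\zeta,v),z-x\rangle\le0\quad(z\in E),\tag{3.3}$$
$$\langle g(\zeta,v),x'-x\rangle>0\ \Longrightarrow\ \langle g(\zeta',v'),x'-x\rangle>0,\tag{3.4}$$
*whenever $\zeta=(x,m)$ and $\zeta'=(x',m')$ lie in $Z_\delta$ and are $\delta$-close to $y$ and $y'$, respectively. Then some index $j$ has the following property.*

(D) *Let $T\subset A$ be a triple, $v\in T^N$, $y\in U$, $q\in H$ and $\langle v_j,q-y\rangle>0$. For every $\delta>0$, some $\zeta=(x,m)\in Z_\delta$ is $\delta$-close to $y$ and satisfies $\langle g(\zeta,v),q-x\rangle>0$.*

*Proof.* For each $y\in U$, fix an ultrafilter $\mathcal U_y$ on $Z$ that converges to $(y,0)$ and contains the complement of every negligible set. It exists because $Z$ is thick. Write $\hat g=g/\|g\|$, with $\hat g=0$ where $g=0$. Let $u_y(v)$ be the weak limit of $\hat g(\zeta,v)$ along $\mathcal U_y$. Fix a triple $T\subset A$. We check the hypotheses of Lemma 3.1 for $u_y$.

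Let $v\in T^N$, and let $z_0\in U$ satisfy $\langle v_i,z_0-y\rangle<0$ for all $i$. Such points exist by linear independence. Take a small ball $E$ with centre $z_0$ and radius $r$. Take $y'$ near $y$ with $\langle v_i,y'-y\rangle\ne0$ for all $i$. Applying (3.3) to the datum $(y,v,y',v,E)$ and passing to the limit gives
$$\langle u_y(v),z_0-y\rangle\le-r<0.$$
Hence $u_y(v)\ne0$. Varying $z_0$ shows that $u_y(a,\dots,a)$ is a positive multiple of $a$.

Next choose an open neighbourhood $W\subset U$ of $y$ and a closed ball $E\subset U$ that lies below all points of $W$ for all elements of $T$. Suppose that $u_y$ satisfies (3.1) with $v,v'$ compatible along $w$. For some $\eta>0$, the set
$$Z'=\{\zeta\in Z:x\in W,\ \langle\hat g(\zeta,v),w\rangle>\eta,\ \langle\hat g(\zeta,v'),w\rangle<-\eta\}$$
belongs to $\mathcal U_y$. It is therefore thick in some open $W'\subset W$. Choose $y_1$ and $y_2=y_1+tw$ in $W'$ with $t>0$, and take $\delta$ for the datum $(y_1,v,y_2,v',E)$. Pairs in $Z'\cap Z_\delta$ sufficiently close to $y_1$ and $y_2$ violate (3.4).

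Lemma 3.1 now supplies an index $j(y,T)$. Two triples that share two vectors have the same index, as tuples made from these two vectors show. Any two triples in $A$ are joined by exchanging one vector at a time. So the index $j(y)$ does not depend on $T$.

To see that it does not depend on $y$, fix distinct $a,b\in T$. Suppose that $y_1,y_2\in W$ satisfy
$$\langle a,y_2-y_1\rangle>0>\langle b,y_2-y_1\rangle.\tag{3.5}$$
Let $v$ have entry $a$ in place $j(y_1)$ and $b$ elsewhere. If $j(y_1)\ne j(y_2)$, then
$$\langle u_{y_1}(v),y_2-y_1\rangle>0>\langle u_{y_2}(v),y_2-y_1\rangle.$$
This contradicts (3.4) for the datum $(y_1,v,y_2,v,E)$. A single point $y_2\in W$ satisfies (3.5) for all $y_1$ near $y$. Thus the index is locally constant, and hence constant on $U$.

Finally, (D) follows from $\langle u_y(v),q-y\rangle>0$. □

**Theorem 3.3.** *Let $\dim H\ge3$, and let $\Phi:\operatorname{int}Q\times H^N\to H$ be any map. Suppose that, for every family in $\mathcal G$, the operator $g(x)=\Phi(x,F_1(x),\dots,F_N(x))$ has the following properties on $\operatorname{int}Q$:*

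(i) *$g$ is pseudomonotone;*

(ii) *$g(x)=0$ if all $F_i(x)$ are zero;*

(iii) *$g(x)\neq0$ if no $F_i(x)$ is zero.*

*Then there is one index $j$ such that, for every family in $\mathcal G$ and every $x\in\operatorname{int}Q$ with $F_j(x)\ne0$, the vector $g(x)$ is a nonnegative multiple of $F_j(x)$.*

*Proof.* Take $U=\operatorname{int}Q$, $A=H\setminus\{0\}$, $Z=Z_\delta=U\times(0,1)$ and $g((x,m),v)=\Phi(x,mv)$. Given a datum, Lemma 2.5 yields a family in $\mathcal G$ that equals $mv$ near $y$, equals $m'v'$ near $y'$ and vanishes on $E$. The neighbourhoods do not depend on $m,m'$. So (i)–(iii) give (3.3) and (3.4). Let $j$ be the index in (D).

Consider a family in $\mathcal G$ with values $v$ at $x\in U$, where $v_j\neq0$. Suppose that $\Phi(x,v)$ is not a nonnegative multiple of $v_j$. By (2.1), there is $z_0\in U$ such that $d=z_0-x$ satisfies $\langle v_i,d\rangle<0$ whenever $v_i\ne0$. Choose $w$, linearly independent of $d$, with
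$$\langle\Phi(x,v),w\rangle>0>\langle v_j,w\rangle.$$
Choose $b,b'$ with $\langle b,d\rangle=\langle b',d\rangle=\langle b,w\rangle=-1$ and $\langle b',w\rangle=1$. They are linearly independent, so they lie in a triple. Let $v'$ have entry $b$ in place $j$ and $b'$ elsewhere, and put $y=x+tw$ for a small $t>0$.

Apply Lemma 2.5 with a small ball about $z_0$. For every $m>0$, we obtain a family in $\mathcal G$ with values $v$ at $x$ and $mv'$ on a fixed neighbourhood of $y$. Since $\langle b,x-y\rangle>0$, property (D) gives pairs $(x',m)$ arbitrarily close to $y$ with $\langle\Phi(x',mv'),x-x'\rangle>0$. By (i), $\langle\Phi(x,v),x-x'\rangle>0$. Letting $x'\to y$ gives $\langle\Phi(x,v),w\rangle\le0$, a contradiction. □

We now allow the rule to evaluate the family anywhere.

**Theorem 3.4.** *Let $\dim H\ge3$, and consider a rule that is exact on $\mathcal G_1$. Let $X_k$ be the set of $x\in\operatorname{int}Q$ at which it uses at most $k$ evaluations for every family in $\mathcal G_1$. Then $X_k$ is nowhere dense for every $k$. In particular, no rule with a bounded number of evaluations is exact on $\mathcal G_1$.*

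*Proof.* Suppose that $X_k$ is dense in some ball. Fix orthonormal vectors $e_1,e_2,e_3$, identify their span with $\mathbb R^3$, and let $\pi$ be the projection onto it. Put $A=\{e_1,-e_1,e_2,e_3\}$.

**Step 1: We find a frame in which the rule is almost pointwise.** Given a frame $(G,D)$, a pair $\zeta=(x,m)$ and $v\in A^N$, simulate the rule at $x$ with the following answers.

- If $\pi q\notin D$, the query $q$ is *outer*. Answer with the germ of $G\circ\pi$ for every member.
- If $\pi q\in D$, the query is *inner*. Answer with the constant germs $mv_1,\dots,mv_N$.

End the simulation after $k$ evaluations, or earlier if the rule stops or is undefined on these answers. Let $g(\zeta,v)$ be the returned vector, or $0$ if there is none. Define the *score* of $\zeta$ as
$$\sum_{v\in A^N}\ \sum_{i:\ \text{query } i\text{ for }v\text{ is outer}}2^{-i}.$$
Scores lie in a finite set that does not depend on the frame.

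Pass to a refinement $(G_1,D_1)$. For each $v$, the old and new simulations coincide until the first query with $\pi q\in D\setminus D_1$. If this is query $i$, the score gains $2^{-i}$ and loses at most $\sum_{i<l\le k}2^{-l}<2^{-i}$. So the score never decreases, and it increases strictly if such a query occurs for some $v$.

Consider all choices of a frame $(G,D)$, an open ball $U\subset Q$ with $\pi U\subset\frac12D$, and a number $\sigma$ for which
$$Z=\{\zeta\in(X_k\cap U)\times(0,1):\zeta\text{ has score }\sigma\}$$
is thick in $U$. Such choices exist: take $G(y)=y/22$ and a large ball $D$ about the origin, and use the finiteness of the set of scores. Fix a choice with $\sigma$ maximal.

Let $Z_\delta$ consist of those $(x,m)\in Z$ for which every inner query, for every $v$, satisfies $\|\pi q-\pi x\|<\delta$. We claim that $Z\setminus Z_\delta$ is negligible.

Otherwise it is thick in an open set $W\subset U$. Refine the frame to a ball $D_1$ of diameter less than $\delta$, centred in $\pi W$. Every $(x,m)\in Z\setminus Z_\delta$ with $\pi x\in\frac12D_1$ has an old inner query that projects outside $D_1$, so its new score exceeds $\sigma$. These pairs are thick in $W\cap\pi^{-1}(\frac12D_1)$. One of the finitely many new scores therefore occurs on a set that is thick in a smaller ball. This contradicts maximality.

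**Step 2: One member is a dictator in $U$.** Given a datum, apply Lemma 2.5 to each pair $v_i,v_i'$, and put
$$F_i=G[\varphi_i,m\theta_i+m'\theta_i']\circ\pi .$$
For a sufficiently small $\delta$ and all $m,m'<\delta$, this is a family in $\mathcal G_1$ that vanishes on $E$. It equals $mv$ where $\|\pi(q-y)\|<2\delta$, and $m'v'$ where $\|\pi(q-y')\|<2\delta$.

Let $(x,m),(x',m')\in Z_\delta$ be $\delta$-close to $y,y'$. In the simulations for $v$ and $v'$, respectively, every answer is the true answer for this family. As $x,x'\in X_k$, the simulations return the true outputs. Lemma 2.4 gives (3.3) and (3.4). By Lemma 3.2, (D) holds for some $j$.

**Step 3: The dictator forces a false solution.** Translate so that $U$ is the ball of radius $4\rho$ about $0$, and put $\eta=\rho/(4k+4)$. Write $x_l=\langle x,e_l\rangle$, and define
$$\varphi_j(y)=\tfrac12y_1^2,\qquad\varphi_i(y)=\tfrac12(y_2+3\rho)^2\quad(i\ne j).$$
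Let $\varepsilon$ be valid in Lemma 2.6 for all these functions. Fix a constant $\mu_0>0$ with $\mu_0(1+4/\eta)<\varepsilon$, and set $F_i=G[\varphi_i,\mu_0]\circ\pi$. For this family,
$$z=-3\rho e_2\in\Gamma,\qquad0\notin\Gamma.\tag{3.6}$$

Let $x\in X_k$ with $\|x\|<\rho$ and $x_1\ne0$, and put $\tau=\operatorname{sign}x_1$. We claim that the output $g(x)$ is a positive multiple of $\tau e_1$.

Take $w\perp e_1$ with $\|w\|\le1$ and $\|\pi w\|\ge1/2$. Consider the $k+1$ points $x-l\rho w/(k+1)$, $1\le l\le k+1$. The open balls of radius $\eta$ about their projections are disjoint. Hence the ball belonging to one of these points, say $\bar y$, contains no projected query of the run at $x$. Let $\theta$ be a cutoff with compact support in that ball, equal to $1$ on the concentric ball of radius $\eta/2$, and with $\|\nabla\theta\|\le4/\eta$.

Put $y=\bar y-s\tau e_1$, where $0<s<\min\{\eta/2,|x_1|\}$. Then $\|y\|<3\rho$ and $\tau y_1>0$. Near $\pi y$, each $\nabla\varphi_i$ is a positive multiple of $v_i$, where $v_j=\tau e_1$ and $v_i=e_2$ for $i\ne j$. Choose positive smooth functions $\omega_i$ equal to $1/\|\nabla\varphi_i\|$ near $\pi y$, and define
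$$\tilde F_i=G[\varphi_i,(1-\theta)\mu_0+m\theta\omega_i]\circ\pi .$$
For small $m>0$, this is a family in $\mathcal G_1$ that vanishes at $z$. It has the same germs as $(F_i)$ at all queries of the run at $x$, so its output at $x$ is still $g(x)$. It equals $mv$ on the preimage of a fixed neighbourhood of $\pi y$. Thus, if $\delta$ is small and $\zeta=(x',m)\in Z_\delta$ is $\delta$-close to $y$, its output at $x'$ is $g(\zeta,v)$.

Since $\langle v_j,x-y\rangle=s>0$, property (D) gives such a pair with $\langle g(\zeta,v),x-x'\rangle>0$. Lemma 2.4(i), applied to $(\tilde F_i)$, yields $\langle g(x),x-x'\rangle>0$. Letting $\delta\to0$ and then $s\to0$, we obtain $\langle g(x),w\rangle\ge0$.

The admissible vectors $w$ form a symmetric set that spans $e_1^\perp$. Hence $g(x)\in\mathbb Re_1$. Lemma 2.4(ii), with $z=-3\rho e_2$, shows that $g(x)$ is nonzero and has sign $\tau$. This proves the claim.

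Since $X_k$ is dense in $U$, such points $x$ approach $0$ with both signs of $x_1$. Lemma 2.4(iii) gives $0\in\Gamma$, contrary to (3.6). □

Every family in $\mathcal G$ has a Paretian merger, namely $\langle\sum_j\nabla f_j(x),y-x\rangle$. The obstruction in Theorem 3.4 is thus a lack of information. For general Lipschitz families, a Paretian merger need not exist at all.

**Theorem 3.5.** *On $Q=[-2,2]^3$ there is a family consisting of a linear monotone operator and a Lipschitz pseudomonotone operator that has no Paretian merger.*

*Proof.* Fix a measurable $S\subset\mathbb R$ such that both $S$ and its complement meet every interval in positive measure. Let $\gamma$ be Lipschitz with $\gamma(0)=0$, $\gamma'=1/4$ almost everywhere on $S$, and $\gamma'=-1/4$ almost everywhere off $S$. Every interval contains a subinterval on which the secant slope of $\gamma$ is at least $1/5$, and one on which it is at most $-1/5$.

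Define the *level* $t(x)$ of $x\in Q$ as the root of $t+x_1\gamma(t)=x_3$. The left side increases in $t$ at rate at least $1/2$, so the level is well defined and Lipschitz. Put $n_t=(-\gamma(t),0,1)$ and
$$F_1(x)=(-x_2,x_1,0),\qquad F_2(x)=t(x)\,n_{t(x)}.$$
If $x,y$ have levels $t\ne s$ and $\sigma=(\gamma(s)-\gamma(t))/(s-t)$, then
$$\langle n_t,y-x\rangle=(s-t)(1+\sigma y_1),\qquad\langle n_s,y-x\rangle=(s-t)(1+\sigma x_1).\tag{3.7}$$
Both inner products vanish if $s=t$. Hence $h_2(x,y)$ has the sign of $t(s-t)$. It follows that $F_2$ is pseudomonotone with solution set $\{x_3=0\}$. The solution set of $F_1$ is the $x_3$-axis. Thus $\Gamma=\{0\}$.

Suppose that $h$ is a Paretian merger, and choose $g(x)\in\partial h(x,x)$. On the set
$$R=\{x\in Q:|x_1|<2,\ |x_2|<2,\ 0<t(x)<1\}\subset\operatorname{int}Q,$$
Farkas' lemma gives $g(x)=\alpha(x)F_1(x)+\beta(x)n_{t(x)}$ with $\alpha,\beta\ge0$.

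By Lemma 2.4(ii), $\beta>0$ on the axis. For any $y\in R$, take an axis point $x\in R$ of lower level. Then $\langle g(x),y-x\rangle>0$ and $\langle F_1(y),y-x\rangle=0$. Lemma 2.4(i) gives $\beta(y)>0$.

We next show how a lower bound on $\beta/\alpha$ propagates. Let $x\in R$ have level $t$ and $x_1=\pm1$, and suppose that $\beta(x)>B\alpha(x)$ with $B>0$. Choose a level $s>t$ and $y_1=\pm1$. Determine the point $y$ of level $s$ by
$$x_2y_1-x_1y_2=c:=B(s-t)(1+\sigma y_1).$$
Then $|y_2|\le|x_2|+c$ and $\langle F_1(x),y-x\rangle=\langle F_1(y),y-x\rangle=-c$. By (3.7), $\langle g(x),y-x\rangle>0$. Provided $y\in R$, Lemma 2.4(i) and (3.7) give
$$\beta(y)>B\,\frac{1+\sigma y_1}{1+\sigma x_1}\,\alpha(y).\tag{3.8}$$

Start at the point with $x_1=1$, $x_2=0$ and a small level $t_0>0$, where $\beta>B_0\alpha$ for some $B_0>0$. Perform the following four steps $n$ times, with increasing levels in $(t_0,t_0+\Delta)$.

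1. Keep the first coordinate equal to $1$.
2. Change it to $-1$ across an interval with $\sigma\le-1/5$.
3. Keep it equal to $-1$.
4. Change it to $1$ across an interval with $\sigma\ge1/5$.

Steps 1 and 3 bridge the gaps between the chosen intervals and leave $B$ unchanged. Steps 2 and 4 each multiply $B$ by a number in $[3/2,5/3]$. The second coordinate never exceeds $\frac54(5/3)^{2n}B_0\Delta$ in absolute value, so all points lie in $R$ when $\Delta$ is small. At the last point, $\alpha/\beta<(4/9)^n/B_0$.

Choose $t_0$ small, then $n$ large, then $\Delta$ small. This produces points tending to $(1,0,0)$ at which $g/\|g\|\to(0,0,1)$. Reflection in $\{x_3=0\}$ replaces $\gamma(t)$ by $-\gamma(-t)$, which has the same properties. So there are also points tending to $(1,0,0)$ at which $g/\|g\|\to(0,0,-1)$. Lemma 2.4(iii) gives $(1,0,0)\in\Gamma$, a contradiction. □

Merging becomes possible once both the Pareto principle and the bound on evaluations are dropped. Let $H$ be separable and let $\{y_i\}_{i\ge1}$ be dense in $Q$. Put $f_0=0$ and
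$$f_n(y)=\max\Big\{0,\ \max_{i\le n,\ j\le N}\frac{\langle F_j(y_i),y-y_i\rangle}{1+\|F_j(y_i)\|}\Big\}.$$
Define $f_s$ for real $s\ge0$ by linear interpolation in $s$.

**Algorithm 3.6.** The input is $x\in Q$.

**Step 1:** If $x=P_Q(x-F_j(x))$ for all $j$, set $u(x)=0$ and $h(x,\cdot)=0$, and return $0$.

**Step 2:** Otherwise, evaluate the family at $y_1,y_2,\dots$ until $f_n(x)\ge1/n$.

**Step 3:** Let $u(x)\ge1/n$ be the root $t$ of $f_{1/t}(x)=t$. Return a subgradient at $x$ of
$$h(x,\cdot)=u(x)\big(f_{1/u(x)}(\cdot)-u(x)\big).$$

**Theorem 3.7.** *If $H$ is separable, Algorithm 3.6 is exact on the class of all families. Moreover, $h(\cdot,y)$ is continuous for every $y\in Q$.*

*Proof.* By Minty's lemma, $x\in Q$ solves the problem of a continuous pseudomonotone $F$ if and only if $\langle F(y),x-y\rangle\le0$ for all $y\in Q$. Hence $x\in\Gamma$ if and only if $f_n(x)=0$ for all $n$. Step 1 detects exactly the points of $\Gamma$, so Step 2 terminates.

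Each $f_s$ is convex and 1-Lipschitz, and $f_s(y)$ is continuous and nondecreasing in $s$. Thus $f_{1/t}(y)-t$ is strictly decreasing in $t$, and the root in Step 3 exists and is unique. It uses only $f_0,\dots,f_n$. For all $x\in Q$,
$$u(x)=\inf\{t>0:f_{1/t}(x)\le t\},$$
so $u$ is 1-Lipschitz.

The number $h(x,y)$ has the sign of $u(x)(u(y)-u(x))$. Therefore $h(x,x)=0$, $h$ is pseudomonotone, and $EP(h,Q)=\{u=0\}=\Gamma$. The function $h(x,\cdot)$ is convex and piecewise affine. Continuity of $h(\cdot,y)$ is clear off $\Gamma$. On $\Gamma$ it follows from $0\le f_s(y)\le d(y,\Gamma)$. □

**Remark 3.8.**

(i) Lemma 3.1 resembles dictatorship theorems for strategy-proof location, such as that of Schummer and Vohra [13]. Step 1 of Theorem 3.4 is a resisting-oracle argument in the tradition of [14]. The tilted planes in Theorem 3.5 follow the idea behind the classical non-convexifiable functions of de Finetti and Fenchel; see [15].

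(ii) Theorem 3.4 concerns deterministic rules that evaluate the operators. It does not treat resolvent oracles, dimension two, or inputs restricted to monotone operators. It gives no growth rate for the number of evaluations.

## 4. Applications

4.1. **Line Search and Extragradient Rules.** Let $F_j$ be 1-Lipschitz, $x\in Q$ and $0<\kappa\le\bar\kappa$. The strongly convex subproblem of [4, Algorithm 3.1] has the solution $u=P_Q(x-\kappa F_j(x))$, which costs one evaluation. For $v=x+s(u-x)$ with $0<s<1$,
$$-h_j(v,u)=(1-s)\langle F_j(v),x-u\rangle\ge\frac{(1-s)(1-\bar\kappa s)}{\kappa}\|x-u\|^2 .$$
The Armijo test of [4] is therefore passed once $(1-s)(1-\bar\kappa s)\ge1/2$. With a fixed backtracking ratio, this takes a bounded number of trials. Theorem 3.4 gives the following.

**Corollary 4.1.** *Let $\dim H\ge3$. A rule is not exact on $\mathcal G_1$ if it accesses the family only through a fixed number of evaluations, such subproblems and such line searches.*

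This does not affect the convergence of methods for families, which do not need the combined cuts to be pseudomonotone.

4.2. **Combination of Equilibrium Problems.** Allowing the weights in [4, 6] to vary continuously with the point does not restore pseudomonotonicity.

**Corollary 4.2.** *For the operators in Theorem 3.5, $\alpha_1F_1+\alpha_2F_2$ is not pseudomonotone for any continuous $\alpha_1,\alpha_2:Q\to(0,\infty)$.*

*Proof.* Otherwise $h(x,y)=\sum_j\alpha_j(x)h_j(x,y)$ satisfies Assumption 1. If $x\in EP(h,Q)$, then $0\le h(x,0)=\alpha_2(x)h_2(x,0)$. Hence $t(x)=0$ and $F_2(x)=0$, so $x$ also solves the first problem. Thus $h$ is a Paretian merger, contrary to Theorem 3.5. □

4.3. **Demicontractive Fixed Point Problems.** Even one quasi-nonexpansive, that is, 0-demicontractive, mapping cannot be converted into a pseudomonotone problem at bounded cost.

**Corollary 4.3.** *Let $\dim H\ge3$. No deterministic procedure can, for every Lipschitz quasi-nonexpansive $S:Q\to Q$, compute from boundedly many values of $S$ per point a selection of $\partial h(x,x)$ for some $h$ satisfying Assumption 1 and $EP(h,Q)=\operatorname{Fix}(S)$.*

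*Proof.* For a family of two operators in $\mathcal G_1$, put
$$y_j=P_Q\big(x-\tfrac12F_j(x)\big),\qquad Sx=\tfrac12\sum_{j=1}^2P_Q\big(x-\tfrac12F_j(y_j)\big).$$
The extragradient inequality [16, Lemma 12.1.10] and convexity give
$$\|Sx-z\|^2\le\|x-z\|^2-\tfrac38\sum_{j=1}^2\|x-y_j\|^2\qquad(z\in\Gamma).$$
So $S$ is Lipschitz and quasi-nonexpansive, with $\operatorname{Fix}(S)=\Gamma$. One value of $S$ costs three evaluations. The supposed procedure would contradict Theorem 3.4. □

## 5. Examples

**Example 5.1.** On $\mathbb R^2$, the operators $F_1(x)=(x_1(1+x_2^2),0)$ and $F_2(x)=(0,x_2(1+x_1^2))$ form a family in $\mathcal G$. Their sum $g$ equals $(5,4)$ at $x=(1,2)$ and $(4,5)$ at $y=(2,1)$. Hence $\langle g(x),y-x\rangle=\langle g(y),x-y\rangle=1$, and $g$ is not pseudomonotone.

**Example 5.2.** Normalization fails even for convex quadratics. On $\mathbb R^3$, let $F_1(x)=(x_1,16x_2,0)$, $F_2(x)=(0,0,x_3)$ and $g=F_1/\|F_1\|+F_2/\|F_2\|$. For $x=(6,0,6)$ and $y=(12,1,1)$, we get $\langle g(x),y-x\rangle=1$ and $\langle g(y),x-y\rangle=3/5$.

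**Example 5.3.** Theorem 3.3 is false in the plane. For a family in $\mathcal G$ on $\mathbb R^2$ and $x\in\operatorname{int}Q$, the nonzero vectors $F_i(x)$ lie in an open half-plane by (2.1). Let $g(x)$ be the unit vector in the most counterclockwise of their directions, and let $g(x)=0$ if they all vanish. This rule is an analogue of Moulin's order-statistic rules [17]. It is symmetric in the members, so it has no dictator, and it satisfies (ii) and (iii).

To prove (i), suppose that $\langle g(x),y-x\rangle\ge0$ and $\langle g(y),x-y\rangle\ge0$, with one inequality strict. Place the origin at a common solution. By (2.1), $g(x)$ and $g(y)$ are nonzero and $x,y$ are linearly independent. By symmetry, assume $\det(x,y)>0$.

Among vectors $a$ with $\langle a,y\rangle>0$, the ratio $\langle a,x\rangle/\langle a,y\rangle$ decreases as $a$ turns counterclockwise. Hence every nonzero $F_i(y)$ satisfies $\langle F_i(y),x-y\rangle\ge0$, strictly if $g(y)$ does.

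Now let $g(x)$ be the direction of $F_j(x)$. Then $f_j(y)\ge f_j(x)>\min_Qf_j$, so $F_j(y)\ne0$. Both inequalities therefore hold for $F_j$, one of them strictly. This contradicts the pseudomonotonicity of $F_j$.
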